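\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathsf{diag}}

\begin{document}

\begin{abstract}
This paper gives a short proof of the compositionality theorem of Lavaei, Soudjani, and Zamani for finite networks of discrete-time stochastic control systems. The theorem states that a positively weighted sum of stochastic storage functions of the subsystems is a stochastic simulation function between the abstract and concrete networks, provided that the coupling matrices satisfy one matrix inequality and one matrix equality. The known proof defines the three comparison functions of the network by three parametric optimization problems, whose value functions must then be shown to lie in the required classes. We keep its summation of supply rates and remove the optimization problems. Looking at a largest term of a sum gives the comparison functions in closed form, under the same hypotheses. We also rederive the accompanying finite-horizon bound on the output error from one scalar recursion. As in the original, this bound needs a linear decay rate and a uniform bound on the contribution of the abstract input. A network of dimension $222$ illustrates the formulas.
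\end{abstract}

\title[A Short Proof of Dissipativity-Type Compositionality]{A Short Proof of Dissipativity-Type Compositionality for Networks of Stochastic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Controller synthesis for a large network is often feasible only after the network has been replaced by a model of lower dimension. Such an abstraction is useful if its outputs provably stay near those of the original system. Compositional methods obtain this guarantee from certificates for the individual subsystems, together with a condition on the way they are coupled.

For \emph{deterministic} systems, adding weighted storage functions is a classical way to prove stability of a network \cite{MH78,AMP16}. Zamani and Arcak \cite{ZA17} adapted it to compare a network with an abstraction, and their result has recently been applied to hierarchies of models \cite{SHFH26}. For \emph{discrete-time stochastic} systems, Lavaei, Soudjani, and Zamani proved the corresponding theorem for finite abstractions in \cite{LSZ18a} and for infinite abstractions in \cite[Theorem 4.2]{LSZ18b}. The last theorem is our subject. It is turned into a probabilistic error bound in \cite[Theorem 3.6]{LSZ18b} by citing an inequality of Kushner \cite{Kus67}. That inequality is reproved from Ville's inequality in \cite{CCTA23}, and related bounds are obtained by a recursion in \cite{Xue24}.

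The proofs of compositionality in \cite{ZA17,LSZ18a,LSZ18b} follow one pattern, which is the simplest we have found in the literature. They invert the local output gains, maximize the sum of the inverses over a simplex, and invert the result. They define the decay rate by a second optimization problem and the input gain by a third. The three value functions must be continuous and strictly increasing (or zero, for the input gain), and this is stated there without proof.

In this paper, we prove \cite[Theorem 4.2]{LSZ18b} with none of these steps. Some subsystem has an output error at least the root-mean-square one, and some subsystem has a storage at least the weighted average. Keeping only these subsystems gives the output gain and the decay rate as minima of $N$ given functions, where $N$ is the number of subsystems. The input gain is a sum of $N$ given functions. The whole proof consists of three displayed lines of estimates and one summation, and it cites no auxiliary result.

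Both ingredients are elementary and have a history. The cancellation of the supply rates is that of \cite{ZA17,LSZ18b}, and we claim nothing new for it. The largest-term argument is the one behind the weak triangle inequality $\gamma(a+b)\le\gamma(2a)+\gamma(2b)$ for comparison functions \cite{Son89,Kel14}. Our contribution is the observation that it replaces all the remaining analysis in the proof.

To make the passage from storage functions to probabilities self-contained, we also prove the error bound of \cite{LSZ18b} under its assumptions, by a variation on the argument of \cite{Xue24}. The construction of storage functions for slope-restricted systems and the temporal logic results of \cite{LSZ18b} are separate statements and are not treated here.

\section{Discrete-Time Stochastic Control Systems}
\subsection{Preliminaries}
All random variables live on one probability space. State, input, and output sets are Borel subsets of Euclidean spaces. The maps defining a system, as well as storage and simulation functions, are Borel measurable.

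\subsection{Notation}
We write $\N=\{0,1,\ldots\}$, $\|\cdot\|$ for the Euclidean norm, $[x_1;\ldots;x_N]$ for stacked vectors, $\diag$ for block diagonal matrices, and $\one_n$ for the all-ones vector in $\R^n$. The class $\K$ consists of the continuous, strictly increasing functions $\R_{\ge0}\to\R_{\ge0}$ that vanish at zero, and $\K_\infty$ consists of the unbounded ones. Directly from this definition, both classes are closed under finite sums, finite minima, and positive rescaling of the argument or the value.

\subsection{Discrete-Time Stochastic Control Systems}
A discrete-time stochastic control system (dt-SCS) is given by
\[
\Sigma:\quad x(k+1)=f(x(k),\nu(k),w(k),\varsigma(k)),\quad y_1(k)=h_1(x(k)),\quad y_2(k)=h_2(x(k)).
\]
Here $x\in X$ is the state, $\nu\in U$ and $w\in W$ are the external and internal inputs, $y_1$ and $y_2$ are the external and internal outputs, and $\varsigma$ is the noise. For a system without internal signals we drop $w$ and $y_2$ and write $y=h(x)$.

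The data of a second system $\widehat\Sigma$, the abstraction, carry hats. The two systems have the same external output space. The pairs $(\varsigma(k),\hat\varsigma(k))$, $k\in\N$, are independent and identically distributed. The joint law of a pair is fixed but arbitrary, so independent noises and shared noise are both covered.

\section{Stochastic Storage and Simulation Functions}
We recall the two notions of \cite{LSZ18b}. For $V:X\times\hat X\to\R_{\ge0}$ and fixed states and inputs, the drift of $V$ is
\[
\D V:=\EE\big[V\big(f(x,\nu,w,\varsigma),\hat f(\hat x,\hat\nu,\hat w,\hat\varsigma)\big)\big]-V(x,\hat x),
\]
where the expectation is over one noise pair. We write $\rho$ for the gain called $\rho_{\mathrm{ext}}$ in \cite{LSZ18b}.

\begin{definition}\label{def:storage}
The function $V$ is a stochastic storage function (SStF) from $\widehat\Sigma$ to $\Sigma$ if there are $\alpha\in\K_\infty$, $\kappa\in\K$, $\rho\in\K_\infty\cup\{0\}$, $\psi\ge0$, matrices $G,\hat G,H$, and a symmetric matrix with blocks $\bar X^{11},\bar X^{12},\bar X^{21},\bar X^{22}$, with the following properties. For all $x,\hat x$,
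\begin{equation}\label{eq:st1}
\alpha(\|h_1(x)-\hat h_1(\hat x)\|)\le V(x,\hat x).
\end{equation}
For all $x,\hat x,\hat\nu$ there is $\nu\in U$ such that, for all $w,\hat w$,
\begin{equation}\label{eq:st2}
\D V\le-\kappa(V(x,\hat x))+\rho(\|\hat\nu\|)+\psi+s,
\end{equation}
where $s$ is the supply rate
\[
s:=\begin{bmatrix}Gw-\hat G\hat w\\ h_2(x)-H\hat h_2(\hat x)\end{bmatrix}^T
\begin{bmatrix}\bar X^{11}&\bar X^{12}\\ \bar X^{21}&\bar X^{22}\end{bmatrix}
\begin{bmatrix}Gw-\hat G\hat w\\ h_2(x)-H\hat h_2(\hat x)\end{bmatrix}.
\]
\end{definition}

\begin{definition}\label{def:simulation}
Let $\Sigma$ and $\widehat\Sigma$ have no internal signals. The function $V$ is a stochastic simulation function (SSF) from $\widehat\Sigma$ to $\Sigma$ if there are $\alpha\in\K_\infty$, $\kappa\in\K$, $\rho\in\K_\infty\cup\{0\}$, and $\psi\ge0$ with the following properties. For all $x,\hat x$,
\begin{equation}\label{eq:sim1}
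\alpha(\|h(x)-\hat h(\hat x)\|)\le V(x,\hat x).
\end{equation}
For all $x,\hat x,\hat\nu$ there is $\nu\in U$ such that
\begin{equation}\label{eq:sim2}
\D V\le-\kappa(V(x,\hat x))+\rho(\|\hat\nu\|)+\psi.
\end{equation}
\end{definition}

A choice of $\nu$ as a function of $(x,\hat x,\hat\nu)$ is called an \emph{interface function}. In statements about trajectories, $\Sigma$ is driven through a measurable interface function, so that its input is a random process. The initial states $a,\hat a$ may be random. The abstract input is \emph{non-anticipative}: $(\varsigma(k),\hat\varsigma(k))$ is independent of the sigma-algebra $\F_k$ generated by $a$, $\hat a$, the noises before time $k$, and $\hat\nu(0),\ldots,\hat\nu(k)$. Inputs generated by Markov policies have this property.

The next theorem explains what an SSF guarantees.

\begin{theorem}\label{thm:prob}
Let $V$ be an SSF from $\widehat\Sigma$ to $\Sigma$ with a measurable interface function, and let $\hat\nu(\cdot)$ be non-anticipative. Suppose that there are constants $0\le\widehat\kappa<1$ and $\widehat\psi\ge0$ such that $\kappa(r)\ge\widehat\kappa r$ for all $r\ge0$ and $\rho(\|\hat\nu(k)\|)+\psi\le\widehat\psi$ almost surely for all $k$. Given $\varepsilon>0$, put $b:=\widehat\psi/\alpha(\varepsilon)$ and $m:=\min\{\widehat\kappa,b\}$. Then, for every $T_d\in\N$,
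\begin{equation}\label{eq:prob}
\PP\Big\{\max_{0\le k\le T_d}\|y(k)-\hat y(k)\|\ge\varepsilon\,\Big|\,a,\hat a\Big\}
\le(1-m)^{T_d}\frac{V(a,\hat a)}{\alpha(\varepsilon)}+b\sum_{j=0}^{T_d-1}(1-m)^j.
\end{equation}
\end{theorem}

The Appendix contains the proof. Summing the geometric series turns the right-hand side of \eqref{eq:prob} into
\[
\begin{cases}
1-\big(1-\frac{V(a,\hat a)}{\alpha(\varepsilon)}\big)(1-b)^{T_d}&\text{if }b\le\widehat\kappa,\\[1mm]
\frac{V(a,\hat a)}{\alpha(\varepsilon)}(1-\widehat\kappa)^{T_d}+\frac{b}{\widehat\kappa}\big(1-(1-\widehat\kappa)^{T_d}\big)&\text{if }b>\widehat\kappa>0,
\end{cases}
\]
which are the two cases of \cite[Theorem 3.6]{LSZ18b}. The infinite-horizon bound \cite[Corollary 3.7]{LSZ18b} follows as well.

\begin{corollary}\label{cor:inf}
Let $V$ be an SSF with $\rho\equiv0$, $\psi=0$, and a measurable interface function, and let $\hat\nu(\cdot)$ be non-anticipative. Then, for every $\varepsilon>0$,
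\[
\PP\Big\{\sup_{k\in\N}\|y(k)-\hat y(k)\|\ge\varepsilon\,\Big|\,a,\hat a\Big\}\le\frac{V(a,\hat a)}{\alpha(\varepsilon)}.
\]
\end{corollary}

\begin{remark}
Freezing a process at its first exit and iterating a linear recursion is the method of \cite[Theorem 1]{Xue24}. That theorem has a coefficient at least one in place of $1-\widehat\kappa$, and \cite{Xue24} refers to \cite{Kus67} for smaller coefficients. Our variation is to freeze the process at the threshold itself, which gives both of Kushner's cases at once.
\end{remark}

\section{Compositional Abstractions for Interconnected Systems}
We now turn to networks and to the main theorem.

\begin{definition}
Let $\Sigma_1,\ldots,\Sigma_N$ be dt-SCS and let $M$ be a matrix. The interconnection $\mathcal I(\Sigma_1,\ldots,\Sigma_N)$ with coupling matrix $M$ is the dt-SCS without internal signals that has state $[x_1;\ldots;x_N]$, input $[\nu_1;\ldots;\nu_N]$, and output $[h_{11}(x_1);\ldots;h_{1N}(x_N)]$, and in which each $x_i$ evolves according to $\Sigma_i$ with
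\[
[w_1;\ldots;w_N]=M[h_{21}(x_1);\ldots;h_{2N}(x_N)].
\]
For this to define a system, the right-hand side must take values in $\prod_iW_i$.
\end{definition}

\subsection{Compositional Abstractions of Interconnected Systems}
For $i=1,\ldots,N$, let $V_i$ be an SStF from $\widehat\Sigma_i$ to $\Sigma_i$, and attach the index $i$ to all its data in Definition~\ref{def:storage}. Each noise pair $(\varsigma_i,\hat\varsigma_i)$ keeps its joint law in the network. No independence between different subsystems is needed. Given weights $\mu_i>0$, put
\begin{gather*}
G:=\diag(G_1,\ldots,G_N),\quad \hat G:=\diag(\hat G_1,\ldots,\hat G_N),\quad H:=\diag(H_1,\ldots,H_N),\\
\bar X_{cmp}:=\begin{bmatrix}\diag(\mu_i\bar X_i^{11})&\diag(\mu_i\bar X_i^{12})\\ \diag(\mu_i\bar X_i^{21})&\diag(\mu_i\bar X_i^{22})\end{bmatrix},\qquad \bar\mu:=\sum_{i=1}^N\mu_i.
\end{gather*}
The following is \cite[Theorem 4.2]{LSZ18b}, supplemented by the formulas \eqref{eq:gains}.

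\begin{theorem}\label{thm:main}
Let $\Sigma=\mathcal I(\Sigma_1,\ldots,\Sigma_N)$ and $\widehat\Sigma=\mathcal I(\widehat\Sigma_1,\ldots,\widehat\Sigma_N)$ have coupling matrices $M$ and $\hat M$, and let $V_i$ be an SStF from $\widehat\Sigma_i$ to $\Sigma_i$ for each $i$. Suppose that, for some weights $\mu_i>0$,
\begin{gather}
\begin{bmatrix}GM\\ I\end{bmatrix}^T\bar X_{cmp}\begin{bmatrix}GM\\ I\end{bmatrix}\preceq0,\label{eq:lmi}\\
GMH=\hat G\hat M.\label{eq:match}
\end{gather}
Then $V(x,\hat x):=\sum_i\mu_iV_i(x_i,\hat x_i)$ is an SSF from $\widehat\Sigma$ to $\Sigma$, with
\begin{equation}\label{eq:gains}
\begin{aligned}
\alpha(r)&:=\min_i\mu_i\alpha_i(r/\sqrt N),&\qquad \kappa(r)&:=\min_i\mu_i\kappa_i(r/\bar\mu),\\
\rho(r)&:=\sum_i\mu_i\rho_i(r),& \psi&:=\sum_i\mu_i\psi_i.
\end{aligned}
\end{equation}
\end{theorem}

The proof is given in the Appendix and does not use Theorem~\ref{thm:prob}. The interface function it produces is the stack of the local ones, so it is measurable whenever they are.

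The formulas \eqref{eq:gains} hold for arbitrary comparison functions and may be conservative. For quadratic gains and linear decay rates, which is the form obtained in \cite[Section 5]{LSZ18b}, the factors $\sqrt N$ and $\bar\mu$ can be dropped.

\begin{corollary}\label{cor:quad}
In Theorem~\ref{thm:main}, each of the following replacements may be made independently of the others.
\begin{itemize}
\item If $\alpha_i(r)\ge a_ir^2$ with $a_i>0$ for all $i$, take $\alpha(r)=(\min_i\mu_ia_i)\,r^2$.
\item If $\kappa_i(r)\ge c_ir$ with $c_i>0$ for all $i$, take $\kappa(r)=(\min_ic_i)\,r$.
\item If $\rho_i(r)\le g_ir^2$ with $g_i\ge0$ for all $i$, take $\rho(r)=(\max_i\mu_ig_i)\,r^2$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:old}
The functions used in \cite{LSZ18b} are $\bar\alpha^{-1}$, $\kappa^*$, and $\rho^*$, where, with $t$ ranging over $\R_{\ge0}^N$,
\begin{align*}
\bar\alpha(r)&=\max\big\{\textstyle\sum_i\alpha_i^{-1}(t_i):\sum_i\mu_it_i=r\big\},\\
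\kappa^*(r)&=\min\big\{\textstyle\sum_i\mu_i\kappa_i(t_i):\sum_i\mu_it_i=r\big\},\\
\rho^*(r)&=\max\big\{\textstyle\sum_i\mu_i\rho_i(t_i):\|t\|=r\big\}.
\end{align*}
They are not needed for Theorem~\ref{thm:main}, but they remain admissible, as we check at the end of the Appendix. So no quantitative information is lost. If $\alpha_i(r)=a_ir^2$, the Cauchy--Schwarz inequality and its equality case give $\bar\alpha^{-1}(r)=r^2/\sum_i(\mu_ia_i)^{-1}$. The gain of Corollary~\ref{cor:quad} is at least this large, and it is $N$ times larger when the products $\mu_ia_i$ are equal.
\end{remark}

\section{Case Study}
We apply the formulas to the network of \cite[Section 7]{LSZ18b}. It has three subsystems of dimension $74$, each with a scalar abstraction. With $\one:=\one_{74}$ and $C:=[1\ 0\ \cdots\ 0]$, the one-step dynamics are
\begin{align*}
x_i^+&=x_i+\one\sin(Cx_i)+\nu_i+w_i+0.007\,\one\varsigma_i,& y_{1i}&=Cx_i,& y_{2i}&=x_i,\\
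\hat x_i^+&=0.5\hat x_i+0.1\sin\hat x_i+\hat\nu_i+\hat w_i,& \hat y_{1i}&=\hat x_i,& \hat y_{2i}&=\hat x_i,
\end{align*}
where the $\varsigma_i$ are scalar standard normal noises. The coupling matrix is $M=-\tau(222I-\one_{222}\one_{222}^T)$ with $\tau=0.9/221$.

Put $d_i:=x_i-\one\hat x_i$, $u_i:=w_i-\one\hat w_i$, and $V_i:=\|d_i\|^2$. The interface function $\nu_i=-0.5x_i+\one(\hat\nu_i+0.1\sin\hat x_i-\sin(Cx_i))$ gives $d_i^+=0.5d_i+u_i+0.007\,\one\varsigma_i$, and hence
\[
\D V_i=-0.75V_i+\|u_i\|^2+u_i^Td_i+74(0.007)^2.
\]
Thus $V_i$ is an SStF with $\alpha_i(r)=r^2$, $\kappa_i(r)=0.75r$, $\rho_i=0$, $G_i=\bar X_i^{11}=I$, $\hat G_i=H_i=\one$, $\bar X_i^{12}=\bar X_i^{21}=I/2$, and $\bar X_i^{22}=0$.

For $\mu_i=1$, condition \eqref{eq:lmi} reads $M^2+M\preceq0$. It holds because the eigenvalues $0$ and $-222\tau$ of the symmetric matrix $M$ lie in $[-1,0]$. Condition \eqref{eq:match} holds with $\hat M=-\tau(222I-74\,\one_3\one_3^T)$. Corollary~\ref{cor:quad} now gives $\alpha(r)=r^2$, $\kappa(r)=0.75r$, $\rho=0$, and $\psi=0.010878$. If $x_i(0)=\one\hat x_i(0)$ for all $i$, Theorem~\ref{thm:prob} yields, for every non-anticipative abstract input,
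\[
\PP\Big\{\max_{0\le k\le10}\|y(k)-\hat y(k)\|<1\Big\}\ge(1-0.010878)^{10}>0.896.
\]
This agrees, after rounding, with the value $0.9$ reported in \cite{LSZ18b}.

\section{Discussion}
We proved the compositionality theorem of \cite{LSZ18b} under its original hypotheses by adding the local inequalities and keeping a largest term. The inverse gains, the three optimization problems, and the analysis of their value functions are not needed. The largest-term step does not involve the dynamics, and the summation uses only the linearity of the drift. Under a linear decay rate and a bounded input term, one scalar recursion then converts the resulting simulation function into the finite-horizon probability bound.

\begin{thebibliography}{SHFH26}

\bibitem[AMP16]{AMP16}
M.~Arcak, C.~Meissen, and A.~Packard.
\newblock {\em Networks of Dissipative Systems}.
\newblock Springer, 2016.

\bibitem[CCTA23]{CCTA23}
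R.~K. Cosner, P.~Culbertson, A.~J. Taylor, and A.~D. Ames.
\newblock Robust safety under stochastic uncertainty with discrete-time control barrier functions.
\newblock {\em arXiv:2302.07469}, 2023.

\bibitem[Kel14]{Kel14}
C.~M. Kellett.
\newblock A compendium of comparison function results.
\newblock {\em Mathematics of Control, Signals, and Systems}, 26(3):339--374, 2014.

\bibitem[Kus67]{Kus67}
H.~J. Kushner.
\newblock {\em Stochastic Stability and Control}.
\newblock Academic Press, 1967.

\bibitem[LSZ18a]{LSZ18a}
A.~Lavaei, S.~Soudjani, and M.~Zamani.
\newblock From dissipativity theory to compositional construction of finite Markov decision processes.
\newblock In {\em Proceedings of the 21st ACM International Conference on Hybrid Systems: Computation and Control}, pages 21--30, 2018. arXiv:1712.07793.

\bibitem[LSZ18b]{LSZ18b}
A.~Lavaei, S.~Soudjani, and M.~Zamani.
\newblock Compositional construction of infinite abstractions for networks of stochastic control systems.
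\newblock {\em arXiv:1801.10505}, 2018.

\bibitem[MH78]{MH78}
P.~J. Moylan and D.~J. Hill.
\newblock Stability criteria for large-scale systems.
\newblock {\em IEEE Transactions on Automatic Control}, 23(2):143--149, 1978.

\bibitem[SHFH26]{SHFH26}
B.~She, T.~Hanks, J.~Fairbanks, and M.~Hale.
\newblock Control systems with model hierarchies: A category-theoretic framework.
\newblock {\em arXiv:2610.04582}, 2026.

\bibitem[Son89]{Son89}
E.~D. Sontag.
\newblock Smooth stabilization implies coprime factorization.
\newblock {\em IEEE Transactions on Automatic Control}, 34(4):435--443, 1989.

\bibitem[Xue24]{Xue24}
B.~Xue.
\newblock Finite-time safety and reach-avoid verification of stochastic discrete-time systems.
\newblock {\em arXiv:2404.18118}, 2024.

\bibitem[ZA17]{ZA17}
M.~Zamani and M.~Arcak.
\newblock Compositional abstraction for networks of control systems: A dissipativity approach.
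\newblock {\em IEEE Transactions on Control of Network Systems}, 2017. arXiv:1608.01590.

\end{thebibliography}

\section{Appendix}

\begin{proof}\textbf{(Theorem~\ref{thm:prob})}
Put $Z_k:=V(x(k),\hat x(k))/\alpha(\varepsilon)$. By \eqref{eq:sim2}, non-anticipativity, and $m\le\widehat\kappa$, we have $\EE[Z_{k+1}\mid\F_k]\le(1-m)Z_k+b$. Let $B_k:=\{\max_{j\le k}Z_j\ge1\}\in\F_k$, and define $S_k:=1$ on $B_k$ and $S_k:=Z_k$ off $B_k$. Then
\begin{equation}\label{eq:rec}
\EE[S_{k+1}\mid\F_k]\le(1-m)S_k+b.
\end{equation}
Off $B_k$, this holds because $S_k=Z_k$ and $S_{k+1}=\min\{Z_{k+1},1\}\le Z_{k+1}$. On $B_k$, it holds because $S_k=S_{k+1}=1$ and $m\le b$. Iterating \eqref{eq:rec} from $S_0\le Z_0$ bounds $\EE[S_{T_d}\mid a,\hat a]$ by the right-hand side of \eqref{eq:prob}. By \eqref{eq:sim1}, the event in \eqref{eq:prob} is contained in $B_{T_d}$, whose indicator is at most $S_{T_d}$.
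\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:inf})}
Apply Theorem~\ref{thm:prob} with $\widehat\kappa=\widehat\psi=0$ and a threshold $\varepsilon'\in(0,\varepsilon)$, and let $T_d\to\infty$. The error reaches $\varepsilon'$ at some time with conditional probability at most $V(a,\hat a)/\alpha(\varepsilon')$. This happens whenever its supremum is at least $\varepsilon$. Now let $\varepsilon'\uparrow\varepsilon$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
The functions \eqref{eq:gains} are finite minima and sums of rescaled local ones, so $\alpha\in\K_\infty$, $\kappa\in\K$, and $\rho\in\K_\infty\cup\{0\}$.

Fix $x,\hat x$. Write $v_i:=V_i(x_i,\hat x_i)$, $e_i:=h_{1i}(x_i)-\hat h_{1i}(\hat x_i)$, and $e:=[e_1;\ldots;e_N]$. Choose $j$ with $\|e_j\|$ largest and $l$ with $v_l$ largest. Then $\|e\|\le\sqrt N\|e_j\|$ and $V\le\bar\mu v_l$, so
\begin{gather}
\alpha(\|e\|)\le\mu_j\alpha_j(\|e_j\|)\le\mu_jv_j\le V,\label{eq:p1}\\
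\kappa(V)\le\mu_l\kappa_l(v_l)\le\textstyle\sum_i\mu_i\kappa_i(v_i).\label{eq:p2}
\end{gather}
Inequality \eqref{eq:p1} is \eqref{eq:sim1}.

Given $\hat\nu$, choose each $\nu_i$ as in \eqref{eq:st2}. Let $z,\hat z$ be the stacked internal outputs, so that the stacked internal inputs are $w=Mz$ and $\hat w=\hat M\hat z$. With $d:=z-H\hat z$, condition \eqref{eq:match} gives $Gw-\hat G\hat w=GMd$. By the definition of $\bar X_{cmp}$ and \eqref{eq:lmi},
\begin{equation}\label{eq:p3}
\sum_i\mu_is_i=\begin{bmatrix}GMd\\ d\end{bmatrix}^T\bar X_{cmp}\begin{bmatrix}GMd\\ d\end{bmatrix}\le0.
\end{equation}
Adding the inequalities \eqref{eq:st2} with weights $\mu_i$ therefore gives
\begin{equation}\label{eq:sum}
\D V=\sum_i\mu_i\D V_i\le-\sum_i\mu_i\kappa_i(v_i)+\sum_i\mu_i\rho_i(\|\hat\nu_i\|)+\psi.
\end{equation}
By \eqref{eq:p2} and $\|\hat\nu_i\|\le\|\hat\nu\|$, this implies \eqref{eq:sim2}.
\end{proof}

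\begin{proof}\textbf{(Corollary~\ref{cor:quad})}
For the first item, \eqref{eq:st1} gives $V\ge\sum_i\mu_ia_i\|e_i\|^2\ge(\min_i\mu_ia_i)\|e\|^2$. For the other two, insert into \eqref{eq:sum} the bounds $\sum_i\mu_ic_iv_i\ge(\min_ic_i)V$ and $\sum_i\mu_ig_i\|\hat\nu_i\|^2\le(\max_i\mu_ig_i)\|\hat\nu\|^2$.
\end{proof}

\begin{proof}\textbf{(Remark~\ref{rem:old})}
We have $\|e\|\le\sum_i\alpha_i^{-1}(v_i)\le\bar\alpha(V)$, and \eqref{eq:sum} gives \eqref{eq:sim2} with $\kappa^*$ and $\rho^*$ by their definitions. It remains to check the classes, which is the work that \eqref{eq:gains} avoids.

Substituting $t=r\theta$ writes each of the three functions as an extremum of a continuous function $F(r,\theta)$ over a compact set of nonzero vectors $\theta\ge0$ that does not depend on $r$. Hence each is continuous, and each vanishes at zero. For $\bar\alpha$ and $\kappa^*$, every $F(\cdot,\theta)$ is strictly increasing, and so is the extremum because it is attained. For $\rho^*$, each $F(\cdot,\theta)$ is either zero or strictly increasing. Unless all $\rho_i$ vanish, a maximizer at $r>0$ is of the second kind, so $\rho^*$ is strictly increasing. Finally, taking $\theta$ along a coordinate axis shows that $\bar\alpha$ is unbounded, and that $\rho^*$ is unbounded unless it is zero.
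\end{proof}

\end{document}
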